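# Resolution Limits of Hop-Count Localization in Planar Sensor Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— Methods such as LSVM, due to Tran and Nguyen, locate a sensor from its vector of hop counts to $k$ beacons. We ask how many sensors this vector can tell apart. The network is a connected unit disk graph of range $r$ in a $D\times D$ square, with arbitrary coverage holes but no signal-blocking obstacles. First, we prove that only $O(k^3(D/r)^2)$ distinct vectors can occur. Earlier VC-dimension results give $k^4$ in place of $k^3$. Second, for $k\ge 8$ and $D/r\ge 4\log_2k$, we construct a network of this size in which all vectors are distinct. Holes can therefore raise the resolution by a factor of order $k$ over a field filled with relays. Third, for sensors spaced evenly and densely along a line, every method based on these vectors has average error $\Omega(r/k^3)$. Specially placed relays attain this order in a sufficiently large field. For sensors that fill an area on a fine grid, the average error is $\Omega(r/k)$ however the other nodes are placed.**

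***Index Terms*— Sensor localization, hop counts, unit disk graphs, coverage holes, metric dimension, lower bounds**

## I. Introduction

A sensor without ranging hardware can still count hops. Once $k$ beacons have flooded the network, every node knows its hop distance to each of them. Tran and Nguyen [1] use this vector as the only input to a family of support vector machines. Their method, LSVM, performs well in simulations, including those with coverage holes. They also argue that enough beacons make its error arbitrarily small.

Two nodes with the same vector receive the same estimate, whatever the kernel or the training procedure. The number of distinct vectors thus limits LSVM and every improvement that keeps its input. This paper determines the order of that number.

Write $L=D/r$. In the idealized field where every point is a relay, the hop count between two points at distance $d$ is $\lceil d/r\rceil$. The vectors are then determined by $O(kL)$ circles, so there are $O(k^2L^2)$ of them. A segment of length $r$ meets $O(k)$ of these circles, so the error along it is $\Omega(r/k)$. This reasoning fails when there are holes. The boundaries of the flooded regions are no longer circles, and two of them may cross arbitrarily often.

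Zones of nodes with equal vectors have been studied by simulation [2], and error bounds for hop-based estimates are known for random or dense deployments [3], [4]. For arbitrary deployments the question belongs to extremal graph theory. The *metric dimension* of a graph is the least number of beacons that make all vectors distinct. Among graphs of metric dimension $k$ and diameter $\Delta$, the largest order is $\Theta(k\Delta)$ for unit interval graphs and $\Theta(k^2\Delta)$ for interval graphs [5]. Bounds for wider classes come from VC-dimension [6].

The closest earlier work shows that hop balls in unit disk graphs have VC-dimension 4 [7]–[9]. Chang, Gao and Le [9] prove the same for a set system that encodes differences of hop counts. Applying their theorem and Sauer's lemma in each cell of a grid gives $O(k^4L^2)$ vectors, the best bound we know of. The value 4 is exact, so the exponent cannot be lowered by improving the dimension. A similar gap was recently closed for distances to a face of a planar graph, where the answer is quadratic [10]. Our graphs need not be planar, and our beacons may be anywhere.

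We prove the following for unit disk networks in the plane.

- There are always $O(k^3L^2)$ vectors (Theorem 3.2). This is tight for $k\ge8$ and $L\ge4\log_2k$. For $k\ge 8$ and $\Delta\ge8\log_2k$, the largest unit disk graph with metric dimension at most $k$ and diameter at most $\Delta$ has $\Theta(k^3\Delta^2)$ vertices (Corollary 4.4).
- For sensors spaced evenly and densely on a segment, the average error is $\Omega(r/k^3)$. For sensors on a fine two-dimensional grid it is $\Omega(r/k)$ (Theorem 3.3).
- With suitably placed relays, sensors on a segment of length $Hr$ can be located to within $O(r/k^3)$, in a field of side $O((H+\log k)r)$ (Theorem 4.2).

Section II gives the combinatorial background. Section III bounds the number of vectors and derives the error bounds. Section IV constructs the matching networks, and Section V lists open questions.

## II. Orders Without Long Alternations

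Let $Z$ be a finite linearly ordered set. Two functions $f,g:Z\to\mathbb R\cup\{-\infty\}$ *alternate* if there are $z_1<z_2<z_3<z_4$ such that one function is strictly larger at $z_1,z_3$ and the other is strictly larger at $z_2,z_4$.

For indicator functions, the absence of alternation defines the ABAB-free hypergraphs. Ackerman, Keszegh and Pálvölgyi [11] represent these by curves that pairwise cross at most twice. The next lemma is that idea in the form we need.

*Lemma 2.1 (Tie Breaking):* Suppose that no two of $f_1,\dots,f_m$ alternate.

1) There are linear orders $\prec_z$ on $\{1,\dots,m\}$, one for each $z\in Z$, such that $f_i(z)>f_j(z)$ implies $i\prec_zj$, and each pair changes its order at most twice as $z$ increases.
2) If the functions are 0/1-valued, then $(f_1(z),\dots,f_m(z))$ takes at most $m^2+1$ values.

*Proof:* Start by listing the functions in decreasing lexicographic order of their value sequences. At each successive $z$, sort by decreasing $f_i(z)$ and keep tied indices in their previous order. For each pair, the starting order agrees with the first strict comparison. The pair changes order only when a strict comparison is opposite to the preceding strict one. Three changes would give an alternation. This proves 1).

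In 2), the set $\{i:f_i(z)=1\}$ is an initial segment of $\prec_z$. Pass from each order to the next by adjacent transpositions, swapping only pairs that change order. This uses at most $m(m-1)$ transpositions in total, and each creates at most one new initial segment. The starting order has $m+1$ initial segments. ■

## III. The Limit on Resolution

### A. Network model

A *network* is a finite set of distinct points in $[0,D]^2$, called nodes. Two nodes are linked when their distance is at most $r$, and the resulting graph is required to be connected. (The strict inequality used in [1] amounts to an arbitrarily small change of $r$.) Regions without nodes may have any shape, but they do not block signals.

Let $h$ denote hop distance and let $b_1,\dots,b_k$ be the beacons, where $k\ge1$. The *vector* of a node $v$ is
$$s(v)=(h(v,b_1),\dots,h(v,b_k)).$$
A *hop-count method* estimates the position of $v$ as a function of $s(v)$. The function may depend on the network in any way, even on the true positions. LSVM is such a method for every choice of its parameters. Its optional mass-spring refinement uses the estimates of neighbors and is not covered.

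### B. Cell model

Let $X$ be a nonempty set of nodes in a square of side $r/20$. Increase $r$ slightly, without changing the graph, so that no two nodes are exactly $r$ apart. Rescale to $r=1$. Then $X$ lies in the interior of a closed square $Q$ of side $1/20$. Let $o$ be its center, and take the axes parallel to its sides. Every point of $Q$ is within $0.036$ of $o$.

The nodes of $X$ are pairwise linked. Hence $h(\cdot,b_i)$ takes at most two values on $X$, its minimum $t_i$ and $t_i+1$. Call $i$ *active* if both values occur and $b_i\notin X$. The non-beacon nodes of $X$ agree in all inactive coordinates. For active $i$, define
$$P_i=\{p:\ p\text{ is a node and }h(b_i,p)\le t_i-1\},\qquad P=\bigcup_i P_i .$$
A node of $X$ has hop count $t_i$ exactly when it is within distance 1 of $P_i$. Some node of $X$ is not, so $|po|>0.96$ for all $p\in P$. This has two consequences.

- **(F1)** Let $p\in P$. A straight move inside $Q$, in a direction within $85^\circ$ of $p-o$, strictly decreases the distance to $p$. Indeed, for $w\in Q$ the angle between $p-w$ and $p-o$ is at most $\arcsin(0.036/0.96)<3^\circ$.
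- **(F2)** A segment of length at most 1 with both ends in $P$ stays at distance at least $\sqrt{0.96^2-1/4}>0.8$ from $o$.

We group the nodes of $P$ by direction, as is common in algorithms for unit disk graphs (e.g., [12]). Give $p$ the class $\rightarrow$ or $\leftarrow$ if $p-o$ is within $30^\circ$ of that direction. Otherwise give it the class $\uparrow$ or $\downarrow$, according to whether it is above or below $o$.

For a class $\sigma$, let $U_i^\sigma$ be the set of points of $Q$ within distance 1 of a node of $P_i$ of class $\sigma$. By (F1), $U_i^\downarrow$ is closed under downward moves in $Q$. The *pattern* of a point $z\in Q$ is
$$\pi(z)=\{i\text{ active}:\ z\in U_i^\sigma\text{ for some }\sigma\}.$$
The pattern of a non-beacon node of $X$ determines its vector.

### C. Counting the vectors

We first compare two floods that arrive from the same side. The proof uses the familiar exchange of paths at a crossing, which also underlies [7]–[9]. Here the exchange must preserve the class of the last relay.

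*Lemma 3.1 (No Alternation):* Let $\sigma\in\{\uparrow,\downarrow\}$ and let $i,j$ be active. There are no points $z_1,z_2,z_3,z_4\in Q$ with strictly increasing $x$-coordinates such that $z_1,z_3\in U_i^\sigma\setminus U_j^\sigma$ and $z_2,z_4\in U_j^\sigma\setminus U_i^\sigma$.

*Proof:* By symmetry, take $\sigma={\downarrow}$. An *$i$-route* to $z\in Q$ is a polygonal line $b_i=u_0,u_1,\dots,u_s,z$ with at most $t_i$ steps, each of length at most 1, where the $u$'s are nodes and $u_s$ has class $\downarrow$. All the $u$'s lie in $P_i$. A point has an $i$-route exactly when it lies in $U_i^\downarrow$.

We claim that if an $i$-route to $z$ meets a $j$-route to $z'$, then $z'\in U_i^\downarrow$ or $z\in U_j^\downarrow$.

Let the step $uu'$ of the first route meet the step $vv'$ of the second at a point $w$. Suppose these steps are followed by $a$ and $c$ further steps, respectively. We may assume $a\ge c$. The triangle inequality through $w$ gives
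$$|uv'|+|vu'|\le2,\qquad |uv|+|u'v'|\le2 .$$
In each of the following cases we switch from the first route to the second. The result is an $i$-route to $z'$ with no more steps than the first route.

1) $a=c$. By symmetry we may assume $|uv'|\le1$. Step from $u$ to $v'$. The last relay is that of the first route if $c=0$, and that of the second otherwise.
2) $a>c$ and $|uv|\le1$. Step from $u$ to $v$. The last relay is that of the second route.
3) $a>c$, $|uv|>1$, and either $c\ge1$ or $a=1$. Then $|u'v'|\le1$, and we step from $u'$ to $v'$. The last relay is that of the second route if $c\ge1$, and that of the first if $a=1$.
4) $c=0$, $a\ge2$ and $|uv|>1$. Here $v'=z'$ and $u,u'\in P_i$. By (F2), $|wz'|>0.76$, so $|vw|<0.24$. It follows that $|uw|>0.76$, so $|u'w|<0.24$ and $|u'v|<1$. Step from $u'$ to $v$ and then to $z'$.

This proves the claim.

Now suppose that $z_1,\dots,z_4$ exist. Form a closed curve $\alpha$ from $i$-routes to $z_1$ and $z_3$, the vertical segments from these points to the top side of $Q$, and the semicircle above $Q$ that joins the tops of the segments. Form $\beta$ in the same way from $j$-routes to $z_2$ and $z_4$. The two semicircles cross exactly once, transversally.

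There is no other intersection. The routes in $\alpha$ miss those in $\beta$ by the claim. All steps other than last steps miss $Q$ and the semicircles by (F2). The last step of a route rises to its endpoint, so it misses the semicircle of the other curve. Inside $Q$, the last step of a $j$-route lies in $U_j^\downarrow$. This set is closed downward and omits $z_1,z_3$, so it misses the vertical segments above them. The same holds with $i$ and $j$ exchanged. Finally, the four vertical segments have different $x$-coordinates.

Two closed curves in the plane cannot meet in a single transversal crossing, so we have a contradiction. ■

*Theorem 3.2 (Cubic Bound):* In every network, the nodes in a square of side $r/20$ have at most $137k^3$ distinct vectors. The whole network has at most $137\lceil20L\rceil^2k^3$.

*Proof:* The second statement follows from the first by covering the field with squares. Beacons account for at most $k$ vectors, so it suffices to show that $X$ has at most $136k^3$ patterns.

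*Step 1: Reduction to transitions.* Draw the unit circles centered at the nodes of $P$. No node of $X$ lies on one. Choose a generic polygonal path in the interior of $Q$ that visits all of $X$. It meets the circles transversally in finitely many points. Each such point lies on only one circle, and no two share a coordinate.

Define $\pi^\circ(z)$ like $\pi(z)$, but with open disks. At a crossing point $z$, the patterns on the two sides are $\pi(z)$ and $\pi^\circ(z)$. Call $z$ a *transition* if they differ, and let $p(z)$ be the center of its circle. If there are no transitions, $X$ has one pattern. Otherwise every pattern of $X$ is $\pi(z)$ or $\pi^\circ(z)$ for some transition $z$.

The direction $p(z)-o$ is within $45^\circ$ of one of the four axis directions. Patterns do not depend on the classes, so each of these four cases can be treated after rotating the axes. Let $Z$ be the set of transitions with $p(z)-o$ within $45^\circ$ of straight down, ordered from left to right. We show that $Z$ contributes at most $2k(16k^2+1)\le34k^3$ patterns.

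*Step 2: Assigning patterns to beacons.* For $z=(x,y)\in Z$, let $f_i(z)$ be the greatest height of a point of $U_i^\downarrow$ on the vertical line through $z$, or $-\infty$ if there is none. If $f_i(z)>f_j(z)$, then $(x,f_i(z))\in U_i^\downarrow\setminus U_j^\downarrow$. By Lemma 3.1, no two of these functions alternate. Let $\prec_z$ be the orders given by Lemma 2.1.

By (F1), $z\in U_j^\downarrow$ exactly when $f_j(z)\ge y$. With open disks, the condition is $f_j(z)>y$. For the other three classes, open and closed disks give the same answer at $z$, because $z$ lies on only one circle. Hence $J(z)=\{i:f_i(z)=y\}$ is nonempty. For $i\in J(z)$, put
$$G_i(z)=\{j:j\prec_zi\}\cup\{j:z\in U_j^\uparrow\cup U_j^\rightarrow\cup U_j^\leftarrow\}.\tag{1}$$
If $i$ is the first member of $J(z)$ under $\prec_z$, then $\pi^\circ(z)=G_i(z)$. If $i$ is the last, then $\pi(z)=G_i(z)\cup\{i\}$. It remains to show that each $G_i$ takes at most $16k^2+1$ values on $Z_i=\{z\in Z:i\in J(z)\}$.

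*Step 3: Counting for one beacon.* Let $z\in Z_i$. Its distance to the nearest class-$\downarrow$ node of $P_i$ is exactly 1, and that node must be $p(z)$. Let $z'$ be another point of $Z_i$. If $z'-z$ were within $40^\circ$ of straight down, (F1) would give $|z'p(z)|<1$, which is impossible. Thus the direction from any point of $Z_i$ to a later one is within $50^\circ$ of the positive $x$-axis. By (F1), each $U_j^\rightarrow$ meets $Z_i$ in a final segment, and each $U_j^\leftarrow$ meets it in an initial segment.

Consider on $Z_i$ the indicators of the conditions in (1). There are at most $4k$ of them. The indicators of $j\prec_zi$, of $U_j^\rightarrow$ and of $U_j^\leftarrow$ change value at most twice. Two 0/1-valued functions can alternate only if both change value at least three times. This leaves only pairs of indicators of sets $U_j^\uparrow$, and these do not alternate by Lemma 3.1. Lemma 2.1 now gives at most $(4k)^2+1$ values. ■

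In particular, a hop-count method needs $k=\Omega((N/\lceil L\rceil^2)^{1/3})$ beacons just to give $N$ nodes distinct estimates.

### D. Error analysis

*Theorem 3.3 (Localization Error):* The following hold for every network and every hop-count method.

1) Suppose the network contains $N$ collinear sensors with consecutive spacing $\delta$, where $N\delta\ge r$. Their average error is at least $\dfrac{r}{12000k^3}-\dfrac\delta4$.
2) Suppose the network contains an $M\times M$ square grid of sensors with spacing $\delta=r/(20M)$. Their average error is at least $\dfrac r{400k}-\dfrac\delta4$.

*Proof:* Suppose $g$ collinear sensors, pairwise at least $\delta$ apart, receive the same estimate. Pair the two outermost, then the next two, and so on. Their total error is at least $\delta\lfloor g^2/4\rfloor\ge\delta g(g-1)/4$. If $N$ sensors are divided into at most $K$ such groups, convexity gives an average error of at least
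$$\frac\delta4\left(\frac NK-1\right).\tag{2}$$

In 1), the sensors are covered by at most $21N\delta/r$ squares of side $r/20$. By Theorem 3.2 we may take $K=21\cdot137\,k^3N\delta/r$ in (2).

In 2), apply Section III-B with the grid as $X$. For an active $i$, we count the vertically consecutive pairs of sensors whose hop counts to $b_i$ differ. Each of $U_i^\uparrow$ and $U_i^\downarrow$ separates at most one pair per column. By (F1), $U_i^\rightarrow$ is closed under moves to the right, including both diagonal ones. It therefore meets consecutive rows in final segments whose lengths differ by at most one, and it separates fewer than $M$ pairs. The same holds for $U_i^\leftarrow$.

Thus an active beacon separates at most $4M$ pairs. An inactive one separates at most two. The columns split into at most $M+4kM\le5kM$ runs of equal vectors. Apply (2) with $N=M^2$ and $K=5kM$. ■

## IV. Networks That Reach the Limit

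We set $r=1$ in the proofs. Both constructions use a device that turns the floods of $n$ beacons into $n$ parallel, closely spaced fronts. We also use Hermite's identity
$$\sum_{l=0}^{n-1}\lceil u-l/n\rceil=\lceil nu\rceil.\tag{3}$$

### A. The feeder

Fix an integer $H\ge1$, a power of two $q\ge2$, and offsets $\xi_1<\dots<\xi_n\le\xi_1+\frac12$. Let $T=H-1+\log_2q$ and
$$(d_1,\dots,d_T)=\Big(\underbrace{\tfrac12,\dots,\tfrac12}_{H-1},\tfrac14,\tfrac18,\dots,\tfrac1{2q}\Big).$$
Put $Y_0=\{(H-1/q)/2\}$ and $Y_\tau=\{y\pm d_\tau:y\in Y_{\tau-1}\}$. The set $Y_{H-1}$ consists of $H$ numbers with spacing 1, and each later step halves the spacing. Hence
$$Y_T=\{0,1/q,\dots,H-1/q\}.$$
We call these heights *rows*.

Define $x_T=0$ and $x_\tau-x_{\tau-1}=\sqrt{1-d_\tau^2}$. The *sites* of level $\tau$ are the points $(x_\tau,y)$ with $y\in Y_\tau$. Each site carries $n$ nodes, and its *copy $m$* is located at $(x_\tau+\xi_m,y)$. Two sites on consecutive levels are *joined* if their distance is exactly 1. Every site is joined to some site on each neighboring level. The copies on level 0 are beacons $A_1,\dots,A_n$.

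*Lemma 4.1 (Feeder):* The levels of linked nodes differ by at most one, and sites on consecutive levels are at distance at least 1. If a copy $m$ is linked to a copy $m'$ on the next level, then $m'\le m$. Conversely, the two are linked if $m'\le m$ and their sites are joined.

*Proof:* Nodes two or more levels apart have horizontal distance at least $\sqrt3-\frac12>1$. The set $Y_{\tau-1}$ lies in a translate of $2d_\tau\mathbb Z$, and $Y_\tau$ lies in that translate shifted by $d_\tau$. So heights on these levels differ by at least $d_\tau$, with equality exactly for joined sites. The horizontal displacement between the two copies is $\sqrt{1-d_\tau^2}+\xi_{m'}-\xi_m>0$. The remaining assertions follow. ■

Call a walk *rising* if every hop raises the level by one. A node of level $\tau$ is at least $\tau$ hops from $A_p$, with equality exactly when a rising walk from $A_p$ reaches it.

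### B. Sensors along a line

We make the hop counts spell out a sensor's position in base $n$. A feeder on the left of the line supplies the last digit. A feeder on the right supplies the digit before it. Beacons at one end of the line supply the rest.

*Theorem 4.2 (Cubic Accuracy):* Let $n\ge2$ be a power of two and let $H\ge1$ be an integer. One can place relays, $k=3n$ beacons and a segment of length $Hr$ in a square of side $(2H+3\log_2n+2)r$ so that the following holds. Put finitely many sensors on the segment, at distances from its lower end that are not multiples of $r/n^3$. Then each sensor's vector determines its position to within $r/(2n^3)=27r/(2k^3)$.

*Proof:* The segment is $\{0\}\times[0,H]$. Place relays at $(0,j/n)$ for all integers $-n\le j\le nH$. Make the lowest $n$ of them beacons, $C_l=(0,-1+l/n)$ for $0\le l<n$. A sensor $(0,u)$ has hop count $\lceil u+1-l/n\rceil$ to $C_l$, since unit steps along the line attain the Euclidean lower bound. By (3), these counts determine $\lceil nu\rceil$, and hence $\lfloor nu\rfloor$.

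For $q\in\{n,n^2\}$ and $1\le m\le n$, put
$$w_m=\frac m{2nq},\qquad c_m=\sqrt{1-w_m^2}.$$
Then $w_m\le1/(2q)$ and $0.96<c_m<1$. Take a feeder with offsets $\xi_m=-2c_m$. Add a level $T+1$ that has, for each row $y$ and each $m$, a copy $m$ at $(-c_m,\,y+w_m)$. Place this structure with $q=n^2$ on the left of the segment. Place the mirror image of the structure with $q=n$ on the right.

We analyze the left side. The right side is identical. Give level $T+2$ to all nodes with $x\ge0$. The levels of linked nodes still differ by at most one.

Consider a link from a copy $m$ on level $T$ to a copy $m'$ on level $T+1$. Its vertical displacement is at least $w_{m'}$, because $w_{m'}$ is at most half the row spacing. Its horizontal displacement therefore satisfies $2c_m-c_{m'}\le c_{m'}$, which gives $m'\le m$. For $m'=m$ and the same row, the distance is exactly 1. Together with Lemma 4.1, this shows that rising walks from $A_p$ reach every copy $p$ on level $T+1$, and no copy of larger index.

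The node $(-c_m,y+w_m)$ is within range of $(0,u)$ exactly when $y\le u\le y+m/(nq)$. Taking $y=u=0$ shows that the network is connected. For a sensor, we obtain
$$h(A_p,(0,u))=T+2\iff qu-\lfloor qu\rfloor\le p/n .$$
Since $nqu$ is not an integer, the least such $p$ equals $1+(\lfloor nqu\rfloor\bmod n)$.

The vector thus determines $\lfloor nu\rfloor$, $\lfloor n^2u\rfloor\bmod n$ and $\lfloor n^3u\rfloor\bmod n$. Together these give $\lfloor n^3u\rfloor$. Output the height $(\lfloor n^3u\rfloor+\frac12)/n^3$. ■

For evenly spaced sensors with $\delta\le r/(6000k^3)$, Theorem 3.3 shows that no placement of relays and beacons does better by more than a constant factor.

### C. A field in which all vectors are distinct

*Theorem 4.3 (Fully Resolved Field):* Let $n\ge2$ be a power of two and let $H\ge1$ be an integer. There is a network with $4n$ beacons and at least $n^3H^2/2$ nodes in which all vectors are distinct. It fits in a square of side $(4H+2\log_2n)r$ and has hop diameter at most $8H+4\log_2n$.

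*Proof:* *Sites.* Take the sites of a feeder with $q=n$, and call its last level column 0. For $1\le t\le2H$, add a column of sites $(t,y)$, one for each row $y$, on level $T+t$. Continue to the right with the mirror image of the feeder's sites in the line $x=H$. The last level is $\Lambda=2T+2H$, and it has a single site. As before, sites on consecutive levels are joined when their distance is 1. Sites in consecutive columns are joined exactly when they share a row.

*Nodes.* Each site carries $n$ copies. Copy $m$ is shifted to the right by $m\varepsilon$ and has *type* $(m,m)$. A site $(t,y)$ in an odd column also carries a node of type $(i,j)$ for each $1\le j<i\le n$. This node is the upper intersection point of the unit circles around copy $i$ of $(t-1,y)$ and copy $j$ of $(t+1,y)$.

As $\varepsilon\to0$, every node tends to its site. Choose $0<\varepsilon<1/(2n)$ so small that all nodes are distinct and that linked nodes have sites at distance at most 1. The odd columns contain $H\cdot nH\cdot n(n+1)/2$ nodes.

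*Links.* A node of type $(i,j)$ and a node of type $(i',j')$ on the next level satisfy
$$\text{linked}\iff\text{their sites are joined and }i'\le j.\tag{4}$$
For two copies, this is the calculation in Lemma 4.1. An added node of type $(i,j)$ is at distance exactly 1 from copy $i$ on its left and copy $j$ on its right. In its row, it is therefore linked to the copies $m\ge i$ on its left and $m\le j$ on its right. Two added nodes never lie on consecutive levels. This proves (4).

*Beacons.* Let $A_p$ and $B_p$ be copy $p$ on levels 0 and $\Lambda$. For $0\le l<n$, let $C_l$ be copy $n$ of the site $(0,l/n)$, and let $C'_l$ be copy 1 of the site $(2H,l/n)$. A beacon is identified by its zero coordinate. Let $v$ be any other node, with level $\tau$, type $(i,j)$ and site height $y$. We recover these data from $s(v)$.

*Level and type.* Every type satisfies $j\le i$. By (4), the entries of the successive types along a rising walk form a nonincreasing sequence. Conversely, a rising walk through joined sites may stay in one copy. Hence
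$$h(A_p,v)=\tau\iff p\ge i,\qquad h(B_p,v)=\Lambda-\tau\iff p\le j .$$
So $s(v)$ determines $\tau=h(A_n,v)$, and then $i$ and $j$.

*Height.* Let $\rho$ be the sum of the vertical steps $d_s$ between level $\tau$ and the nearest column, with $\rho=0$ if $v$ is in a column. Put $I=[y-\rho,y+\rho]$. The signed sums of these steps form a progression with difference $1/n$. Thus the ends of $I$ are rows, and following joined sites from $v$ toward the columns leads to exactly the rows in $I$.

Let $e_l=\lceil\operatorname{dist}(l/n,I)\rceil$. For $\tau>T$ we claim
$$h(C_l,v)=\tau-T+e_l.\tag{5}$$
Any walk from $C_l$ to $v$ crosses each of the $\tau-T$ intervening gaps between levels. Select one hop across each gap. The selected hops change the site height by at most $\rho$ in total, and every other hop changes it by at most 1. This gives the lower bound. For the upper bound, take $e_l$ hops within copy $n$ of column 0 to the nearest row in $I$. Then rise within copy $n$, and make the last hop to $v$ by (4).

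For $\tau\le T$, the same argument with copy 1 gives $h(C'_l,v)=T+2H-\tau+e_l$. In both cases $s(v)$ determines all the $e_l$.

Let $a=y-\rho$. If $a<1$, then $a=l/n$ for the least $l$ with $e_l=0$. Otherwise no $e_l$ vanishes, and $\sum_le_l=na$ by (3). Hence $y$ is determined, and so is $v$.

Finally, the network has width at most $\Lambda+1$ and height at most $H+1$. Every node is within $\Lambda=4H+2\log_2n-2$ hops of $A_n$. ■

*Corollary 4.4 (Exact Order):* Let $k\ge8$ and $L\ge4\log_2k$. The largest number $F(k,L)$ of distinct vectors in a network with at most $k$ beacons, in a square of side $Lr$, satisfies
$$2^{-18}k^3L^2\le F(k,L)\le137\lceil20L\rceil^2k^3 .$$
For $\Delta\ge8\log_2k$, the largest connected unit disk graph with metric dimension at most $k$ and diameter at most $\Delta$ has $\Theta(k^3\Delta^2)$ vertices.

*Proof:* Apply Theorem 4.3 with $H=\lfloor L/8\rfloor\ge L/16$ and with the power of two $n$ satisfying $k/8<n\le k/4$. The network fits in the square, has at least $2^{-18}k^3L^2$ nodes, and has diameter at most $2L$. Taking $L=\Delta/2$ gives the second lower bound. Both upper bounds follow from Theorem 3.2, since a network of diameter $\Delta$ fits in a square of side $\Delta r$. ■

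## V. Conclusion

In a unit disk network in the plane, hop counts to $k$ beacons distinguish $O(k^3)$ nodes per radio cell. This order is attained throughout a field that is $\Omega(\log k)$ hops wide. The same exponent governs the best accuracy along a line, while sensors that densely fill an area cannot be located better than order $r/k$ on average. These limits apply to LSVM and to any learner with the same input.

The constructions describe the best case. They need precisely placed relays and a decoder that knows the design, and we do not claim that a trained SVM or a random deployment attains them.

Two questions remain open. Our feeder spends about $\log_2k$ hops flattening a front, and we do not know whether cubic growth is possible when $D/r=o(\log k)$. It would also be useful to know whether the cubic bound survives when nodes have different communication ranges.
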